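\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}

\begin{document}

\title{An arithmetic view of chains and covers in weighted voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mason and Parsley proved two main theorems about the poset of weighted games. The first says that raising the quota over fixed generic weights traces out a maximal, saturated, self-dual chain. The second is a test for the weightedness of a linear game that covers, or is covered by, a weighted game. We prove both in full, in a few lines each and without polytope geometry. The first follows from sorting the coalitions and reversing the list, and the second from adding two rescaled weight vectors. The same addition shows that every covering relation between weighted games occurs in one of these chains. It also gives short proofs that weighted games form an induced subposet of the linear games, and of the description of the facets of a weighted game's polytope.
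\end{abstract}

\maketitle

\section{Introduction}

In a \emph{weighted game}, each of $n$ players holds a weight, and a motion passes when its supporters together hold at least a quota $q$. A parliament whose parties vote as blocs is a familiar example, with seats as weights. Our aim is to show that the main facts about how these games fit together follow from two elementary operations: sorting and adding.

Weighted games belong to the larger class of \emph{linear games}, in which the players can be ranked by influence; see~\cite{TZ99} for the general theory. Containment of winning coalitions makes the linear games into a poset $J_n$, studied by Krohn and Sudh\"olter~\cite{KS95}, and the weighted games form a subposet $\WW_n$. Mason and Parsley~\cite{MP} attach to each weighted game the polytope of its realizations, with the quota as vertical coordinate, and use these polytopes to prove two main theorems.

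The first \cite[Theorem~4.16]{MP} is our Theorem~\ref{thm:chain}: \emph{the games on the vertical line over a generic weight vector form a maximal, saturated, self-dual chain in $\WW_n$}. The original proof follows the line through a family of hyperplanes and obtains self-duality from a reflection theorem for the interiors of the polytopes \cite[Theorem~4.5]{MP}. We keep their idea of sweeping the quota, but read every assertion from one sorted list, which also locates the dual of each game. The original argument is already short, and the gain here is the removal of its geometric input.

The second \cite[Theorem~4.21]{MP} is our Theorem~\ref{thm:cover}, a test for the weightedness of a linear game adjacent in $J_n$ to a weighted one. In~\cite{MP} it is deduced from a classification of facets (Theorem~4.17 there), which rests in turn on a computation of the dimension of the polytopes (Proposition~4.3). We replace all of this by Lemma~\ref{lem:sum}, whose proof adds two lines of inequalities.

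The closest work outside~\cite{MP} concerns threshold functions, where the weights are unrestricted. A related test, in terms of separating hyperplanes, is quoted in \cite[Theorem~5]{LRZZZ}. Anthony~\cite{Ant26} proves that the points at which a threshold function can be changed to another threshold function index the facets of its cone of realizations, an observation he credits to Zuev. The shortest earlier route to Theorem~\ref{thm:cover} that we know is the segment argument in \cite[Lemma~3.2]{Ant26}. There one takes two realizations, with thresholds perturbed off all the hyperplanes, joins them by a segment, and examines the point where the segment crosses a hyperplane. Our lemma draws on the same convexity, and is a form of the elimination step familiar from oriented matroids~\cite{BLSWZ}. The simplification comes from a choice of scale, which leaves no quota to track, no perturbation to make, and no crossing point to find.

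Section~\ref{sec:background} fixes the terminology. Section~\ref{sec:poset} proves the two main theorems and deduces that $\WW_n$ is an induced subposet of $J_n$. In Section~\ref{sec:geometry} we recover the classification of facets as a consequence, and Section~\ref{sec:future} comments on longer chains. No proof below relies on a result of~\cite{MP}.

\section{Background}\label{sec:background}

\subsection{Linear games}
We follow the conventions of~\cite{MP}. A \emph{coalition} is a subset of $[n]=\{1,\dots,n\}$, and we abbreviate $\{4,1\}$ to $41$. In the poset $M(n)$ of coalitions, $B\ge A$ means that $|B|\ge|A|$ and that, for each $i\le |A|$, the $i$th largest member of $B$ is at least the $i$th largest member of $A$.

\begin{definition}
A \emph{linear game} $v$ is given by a filter (an upward closed subset) $W_v$ of $M(n)$ that contains $[n]$ but not $\emptyset$. The members of $W_v$ are \emph{winning}. The other coalitions are \emph{losing} and form the set $L_v$. The \emph{rank} of $v$ is $|L_v|$, which lies between $1$ and $2^n-1$. The \emph{dual} $v^*$ is the game whose winning coalitions are the complements of the members of $L_v$.
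\end{definition}

The minimal elements $A_1,\dots,A_j$ of $W_v$ in $M(n)$ are called \emph{shift-minimal}, and we write $v=\langle A_1,\dots,A_j\rangle$. The maximal elements of $L_v$ are called \emph{shift-maximal}. In $\langle 1\rangle$ only $\emptyset$ loses, and in $\langle[n]\rangle$ only $[n]$ wins.

The poset $J_n$ consists of the linear games, with $v\preceq u$ when $W_u\subseteq W_v$. Here $u$ \emph{covers} $v$ when $W_u=W_v\setminus\{A\}$ for some $A\in W_v$. A chain is \emph{saturated} if each of its games after the first covers the one before.

\subsection{Weighted games}
For a vector $\ww=(w_n,\dots,w_1)$, put $w_A=\sum_{i\in A}w_i$. Let
\[
\Delta_n=\{\ww : w_n\ge\dots\ge w_1\ge0,\ w_{[n]}=1\},
\qquad \CC_n=(0,1]\times\Delta_n .
\]

\begin{definition}
A point $(q:\ww)\in\CC_n$ \emph{realizes} the linear game in which $A$ wins exactly when $w_A\ge q$. A game $v$ with a realization is \emph{weighted}. Its realizations form its \emph{polytope} $P_v$, and their weight vectors form its \emph{footprint} $\pi(P_v)$. The poset $\WW_n$ consists of the weighted games, with the order generated by the covering relations of $J_n$ between them.
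\end{definition}

Thus, for $\ww\in\Delta_n$, the quotas that realize $v$ are those with
\begin{equation}\label{eq:quota}
\max_{C\in L_v}w_C<q\le\min_{B\in W_v}w_B .
\end{equation}
In particular, \emph{$\ww$ lies in the footprint of $v$ if and only if every winning coalition is strictly heavier than every losing one}.

We call $\ww\in\Delta_n$ \emph{generic} if distinct coalitions have distinct weights. This forces $0<w_1<\dots<w_n$. The nongeneric vectors lie in finitely many hyperplanes, none of which contains $\Delta_n$. Hence a finite system of strict linear inequalities that has a solution in $\Delta_n$ has a generic solution.

\begin{remark}
Nothing is lost by requiring ordered weights. Suppose that a linear game is given by a quota and nonnegative weights with $w_i>w_{i+1}$. Then replacing either of the players $i$, $i+1$ by the other keeps a winning coalition winning, so exchanging their weights leaves the game unchanged. Finitely many such exchanges sort the weights, and we may then rescale. \hfill$\Diamond$
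\end{remark}

\section{Chains and covers in the poset of weighted games}\label{sec:poset}

\subsection{Vertical lines}
We begin by fixing the weights and letting the quota vary.

\begin{theorem}[{\cite[Theorem~4.16]{MP}}]\label{thm:chain}
Let $\ww\in\Delta_n$ be generic, and put $N=2^n-1$. As $q$ increases through $(0,1]$, the games realized by $(q:\ww)$ form a saturated chain $v_1\prec\dots\prec v_N$ in $\WW_n$. This chain is
\begin{enumerate}
\item maximal, with $v_1=\langle1\rangle$, $v_N=\langle[n]\rangle$, and $v_r$ of rank $r$;
\item self-dual, with $v_r^*=v_{2^n-r}$.
\end{enumerate}
\end{theorem}

\begin{proof}
List the coalitions by increasing weight: $\emptyset=A_0,A_1,\dots,A_N=[n]$. For $w_{A_{r-1}}<q\le w_{A_r}$, the losing coalitions are the first $r$ in the list; call this game $v_r$. These intervals partition $(0,1]$, each step adds one losing coalition, and every possible rank occurs. So the chain is saturated and (1) holds.

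Since $w_{A^c}=1-w_A$, complementation reverses the list. The winning coalitions of $v_r^*$ are therefore the last $r$, which is (2).
\end{proof}

\subsection{When a neighboring game is weighted}
We now start from a covering relation and look for weights.

\begin{theorem}[{\cite[Theorem~4.21]{MP}}]\label{thm:cover}
Let $u$ cover $v$ in $J_n$, with $W_u=W_v\setminus\{A\}$.
\begin{enumerate}
\item If $v$ is weighted, then $u$ is weighted if and only if some $\ww\in\pi(P_v)$ has $w_A<w_B$ for all $B\in W_v\setminus\{A\}$.
\item If $u$ is weighted, then $v$ is weighted if and only if some $\ww\in\pi(P_u)$ has $w_A>w_C$ for all $C\in L_u\setminus\{A\}$.
\end{enumerate}
\end{theorem}

Both parts come from one lemma, in which the two games need not be adjacent or even comparable.

\begin{lemma}\label{lem:sum}
Let $v$ and $u$ be weighted games on $[n]$, and let $A$ win in $v$ and lose in $u$. Then some $\ww\in\Delta_n$ satisfies
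\begin{equation}\label{eq:between}
w_C<w_A<w_B\qquad\text{for all } C\in L_v\cap L_u \text{ and } B\in W_v\cap W_u .
\end{equation}
\end{lemma}

\begin{proof}
Take weights $\xx$ for $v$, scaled so that the heaviest losing coalition of $v$ weighs $x_A-1$. Take weights $\yy$ for $u$, scaled so that the lightest winning coalition of $u$ weighs $y_A+1$. Positive scale factors achieve this because $A$ wins in $v$ and loses in $u$. For $B$ and $C$ as in \eqref{eq:between},
\begin{align*}
x_C&\le x_A-1<x_B,\\
y_C&<y_A+1\le y_B .
\end{align*}
Add the two lines, and let $\ww$ be $\xx+\yy$ divided by its total weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Every coalition other than $A$ wins in both games or loses in both. So the condition on $\ww$ in (1) and the condition on $\ww$ in (2) are each equivalent to \eqref{eq:between}. A solution of \eqref{eq:between} thus lies in both footprints, and both games are weighted. The converse is Lemma~\ref{lem:sum}.
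\end{proof}

\begin{remark}
As noted in~\cite{MP}, it is enough in (1) to test the shift-minimal coalitions $B\ne A$. Indeed, if some $\ww\in\pi(P_v)$ passes this smaller test, then a generic one does, and generic weights are strictly increasing on $M(n)$. Each member of $W_v\setminus\{A\}$ lies strictly above $A$ or weakly above another shift-minimal winning coalition, so it outweighs $A$. In the same way, it is enough in (2) to test the shift-maximal coalitions $C\ne A$. \hfill$\Diamond$
\end{remark}

\subsection{Poset consequences}
The first part of the next corollary is a converse to Theorem~\ref{thm:chain} for single covers. The second is \cite[Proposition~3.9]{MP}, proved there by diverting a segment along geodesics of small spheres. For Zuev's analogue on threshold functions, see \cite[Section~1]{Ant26}.

\begin{corollary}\label{cor:induced}
Let $v$ and $u$ be weighted games with $v\prec u$ in $J_n$.
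\begin{enumerate}
\item If $u$ covers $v$, then they are consecutive in the chain over some generic weight vector.
\item In any case, a saturated chain of weighted games joins $v$ to $u$. Hence $\WW_n$ is an induced subposet of $J_n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $A\in W_v\setminus W_u$ and, by Lemma~\ref{lem:sum}, a generic solution $\ww$ of \eqref{eq:between}. In the sorted list for $\ww$ we have $A=A_r$ with $0<r<N$. All of $L_v$ comes before $A$ and all of $W_u$ comes after it, so
\[
v\preceq v_r\prec v_{r+1}\preceq u .
\]
If $u$ covers $v$, then $v=v_r$ and $u=v_{r+1}$. Part (2) follows by induction on the difference in rank, applied to the pairs $v\preceq v_r$ and $v_{r+1}\preceq u$.
\end{proof}

\begin{example}\label{ex:four}
On four players, $u=\langle41\rangle$ covers $v=\langle41,321\rangle$, with $A=321$. In unnormalized form, $(3:2,1,1,1)$ realizes $v$ and $(4:3,1,1,1)$ realizes $u$. These weights are already scaled as in Lemma~\ref{lem:sum}. Their sum $(5,2,2,2)$ gives $v$ at quota $6$ and $u$ at quota $7$.

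The game $v$ in turn covers $t=\langle41,32\rangle$, which is realized by $(4:3,2,2,1)$. Weights for $t$ must have $w_4<w_3+w_2$, while weights for $u$ must have $w_3+w_2+w_1<w_4+w_1$. These conditions are incompatible, so Corollary~\ref{cor:induced}(1) does not extend to saturated chains of three weighted games. \hfill$\Diamond$
\end{example}

\section{The geometry of the polytopes}\label{sec:geometry}

The proofs above made no use of facets. We now show that their classification follows from the same lemma.

\subsection{Symmetry classes}
Fix a linear game $v$. We write $i\sim j$ if exchanging players $i$ and $j$ preserves $W_v$. A player is a \emph{dummy} if deleting that player never changes the status of a coalition. Let $k$ be the number of $\sim$-classes of players who are not dummies.

These classes can be read from the familiar Chow parameters. Let $c_i$ count the winning coalitions that contain $i$, and put $c_0=|W_v|/2$. For $1\le i<j$, replacing $i$ by $j$ injects the winning coalitions that contain $i$ but not $j$ into those that contain $j$ but not $i$. So $c_i\le c_j$, with equality exactly when $i\sim j$. Similarly, adjoining $i$ shows that $c_0\le c_i$, with equality exactly when $i$ is a dummy. Therefore precisely $n-k$ of the $n$ inequalities
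\begin{equation}\label{eq:chow}
c_0\le c_1\le\dots\le c_n
\end{equation}
are equalities.

\subsection{Facets}
By a facet of $P_v$ we mean a facet of its closure. Let $h_A$ be the hyperplane $q=w_A$. A facet in $h_A$ is a \emph{top} facet if $A$ wins and a \emph{bottom} facet if $A$ loses. A facet is \emph{vertical} if it lies over one of the \emph{walls} $w_1=0$ or $w_i=w_{i+1}$ of $\Delta_n$.

\begin{theorem}[{\cite[Theorem~4.17]{MP}}]\label{thm:facets}
Let $v$ be a weighted game with $k$ classes of nondummy players and degree $d$ in the Hasse diagram of $\WW_n$. Then $P_v$ has dimension $n$, and its facets are as follows.
\begin{enumerate}
\item There is one top facet for each weighted game $u$ covering $v$. It lies in $h_A$, where $W_u=W_v\setminus\{A\}$, and $A$ is shift-minimal in $W_v$. The exception is $v=\langle[n]\rangle$, whose only top facet lies in $q=1$.
\item There is one bottom facet for each weighted game $t$ covered by $v$. It lies in $h_A$, where $W_t=W_v\cup\{A\}$, and $A$ is shift-maximal in $L_v$. The exception is $v=\langle1\rangle$, whose only bottom facet lies in $q=0$.
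\item There are $n-k$ vertical facets: one over $w_i=w_{i+1}$ whenever $i\sim i+1$, and one over $w_1=0$ if player $1$ is a dummy.
\end{enumerate}
In total there are $n-k+d$ facets, except that $\langle1\rangle$ and $\langle[n]\rangle$ have $n+1$.
\end{theorem}

\begin{proof}
For $n=1$ the only polytope is an interval and the claims are clear, so let $n\ge2$. In the $n$-dimensional space of points $(q:\ww)$ with $w_{[n]}=1$, consider the inequalities
\[
q\le w_B\ \ (B\in W_v),\qquad q\ge w_C\ \ (C\in L_v),\qquad 0\le w_1\le\dots\le w_n .
\]
All of them are strict when $\ww\in\pi(P_v)$ is generic and $q$ lies strictly between the bounds in \eqref{eq:quota}. So they define the closure of $P_v$, which has dimension $n$, and each facet lies in one of their bounding hyperplanes. These hyperplanes are distinct. Hence one of them carries a facet exactly when it contains a point at which all the other inequalities are strict. Indeed, such a point has a neighborhood in the hyperplane that lies in the closure, and conversely a facet cannot be covered by the finitely many other hyperplanes.

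For $A\in W_v$, it follows that $h_A$ carries a facet exactly when some $\ww\in\Delta_n$, which may be taken generic, satisfies
\[
w_C<w_A<w_B\qquad\text{for all } C\in L_v \text{ and } B\in W_v\setminus\{A\}.
\]
Let $A\ne[n]$. Given a solution, a quota just above $w_A$ realizes a game with winning set $W_v\setminus\{A\}$. Conversely, if there is such a weighted game, Lemma~\ref{lem:sum} supplies a solution. In that case $A$ is shift-minimal, since $W_v\setminus\{A\}$ is a filter. For $A=[n]$, a solution exists exactly when no other coalition wins. This proves (1). The proof of (2) is the same, with $A\in L_v$, the quota $w_A$, and $\emptyset$ in place of $[n]$.

By the same criterion, a wall carries a facet exactly when the footprint meets its relative interior. As the footprint is open in $\Delta_n$, this happens exactly when the footprint meets the wall. A vector in the footprint with $w_i=w_{i+1}$ forces $i\sim i+1$, and one with $w_1=0$ makes player $1$ a dummy. For the converse, start with any $\ww\in\pi(P_v)$. If $i\sim i+1$, then exchanging $w_i$ and $w_{i+1}$ keeps every winning coalition heavier than every losing one. Hence so does replacing both weights by their mean, as in \cite[Lemma~4.8]{MP}, and the result lies in $\Delta_n$. If player $1$ is a dummy, the same is true of setting $w_1=0$ and rescaling. The vertical facets thus correspond to the equalities in \eqref{eq:chow}, which proves (3).

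Adding the three counts gives $n-k+d$, plus one for each of $\langle1\rangle$ and $\langle[n]\rangle$. These two games have $k=1$. Each has a single neighbor in $J_n$, obtained by changing the status of $\{1\}$ or of $[n]\setminus\{1\}$ respectively, and this neighbor is weighted by Theorem~\ref{thm:chain}. So $d=1$ and their total is $n+1$.
\end{proof}

\section{Future directions}\label{sec:future}

Every saturated chain of two games in $\WW_n$ lies on a vertical line, by Corollary~\ref{cor:induced}, while Example~\ref{ex:four} shows that a chain of three need not. Mason and Parsley propose a criterion for chains of any length \cite[Conjecture~5.2]{MP}, and Stasikelis~\cite{Sta13} verifies a conjecture of this kind for $n\le5$. We have not addressed that question. A saturated chain from $\langle1\rangle$ to $\langle[n]\rangle$ amounts to a list of all the coalitions, and it lies on a vertical line exactly when some generic weight vector sorts the coalitions in that order. This is the representability problem for comparative probability orders~\cite{KPS59,Mac99}. It would be interesting to know which further families of chains admit common weights by a construction as explicit as Lemma~\ref{lem:sum}.

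\end{document}
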